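# When Does Semi-Supervised Maximum Likelihood Have a Limit? A Threshold for Two-Class Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the limit of semi-supervised maximum likelihood estimates when two Gaussians with a common covariance are fitted to arbitrary data with finite, nonsingular covariance. We obtain a dimension-free threshold that relates the labeling probability λ to the linear predictability of the class. Below the threshold, the estimates converge to a unique limit, obey a finite-sample bound, and are found by EM; for λ in [1/3, 7/20] these claims need a margin of 0.003. Above it, there are distributions for which neither the estimates nor their classification errors converge. For every rational λ, the same threshold separates polynomial-time approximation of the maximum likelihood value from NP-hardness.

## 1. Introduction

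Unlabeled samples can change what a generative classifier learns, even from unlimited data. The standard explanation is Theorem 1 of Cozman, Cohen and Cirelo (2003): if each sample is labeled with probability λ, the limit of maximum likelihood estimates is the maximizer of

$$\lambda E[\log p(C,X|\theta)]+(1-\lambda)E[\log p(X|\theta)]. \tag{1}$$

That theorem rests on the conditions of White (1982), which include a compact parameter space, domination, and uniqueness of the maximizer. The last condition is the troublesome one. Expression (1) is generally not concave, and when the model is incorrect there is no "true" parameter to single out a maximum. So the theorem identifies the limit, but does not tell us when there is one, how fast it is approached, or whether it can be computed.

We answer these questions for the model behind linear discriminant analysis, with mixing factor, means and common covariance all unknown. The earlier theorem covers general smooth models, while ours concerns this one model. For it, we replace White's conditions by a single inequality on first and second moments, strengthen the conclusion, and show that the inequality is essentially the best possible.

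Let $1-\rho^2$ be the mean squared error of the best affine predictor of the class $C=\pm1$. The inequality is $\rho<\rho_c(\lambda)$. The threshold is defined for every λ by a one-dimensional maximization, and

$$\rho_c(\lambda)=\frac1\lambda\left(\sqrt\lambda-(1-\lambda)\tanh\frac{\sqrt\lambda}{1-\lambda}\right)\qquad\text{for }\lambda\ge 7/20. \tag{2}$$

Sections 2 and 3 give the setting and review earlier work. Section 4 contains our main result, Theorem 1: below the threshold, the global maximizer is unique and depends on the data in a Lipschitz manner, with constants free of the dimension. For $\lambda\in[1/3,7/20]$ this requires $\rho\le\rho_c(\lambda)-0.003$. Theorem 2 shows that, for every λ, convergence fails for some distribution as soon as the threshold is exceeded. Section 5 turns to EM and to computational complexity.

## 2. Semi-Supervised Discriminant Analysis

The class $C\in\{-1,+1\}$ and the observables $X\in\mathbb R^d$ have joint distribution $P$. We assume only that $X$ has a finite, nonsingular covariance matrix. The model is

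$$p(c,x|\theta)=\eta_c\,N(x;\mu_c,\Sigma),\qquad \eta_+=\eta,\quad \eta_-=1-\eta,$$

where $\eta\in(0,1)$, $\mu_\pm\in\mathbb R^d$ and $\Sigma\succ0$ are unrestricted. The classifier outputs the sign of the affine function $t_\theta(x)=\frac12\log[p(1,x|\theta)/p(-1,x|\theta)]$. Its error under $P$ is $e(\theta)$.

Samples are independent. Each label is revealed, independently of everything else, with probability $\lambda\in(0,1)$. We write $\nu=1-\lambda$. Let $\tilde C$ equal $C$ if the label is revealed and 0 otherwise, and let $U$ be the indicator of $\tilde C=0$. For any distribution $Q$ of $(\tilde C,X)$ with finite second moments, put

$$L_Q(\theta)=E_Q[(1-U)\log p(\tilde C,X|\theta)+U\log p(X|\theta)].$$

The true distribution of $(\tilde C,X)$ is denoted by $P_\lambda$, so $L_{P_\lambda}$ is Expression (1). A maximum likelihood estimate $\hat\theta_N$ is a global maximizer of $L_{Q_N}$, where $Q_N$ is the empirical distribution of $N$ samples.

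The *linear predictability* $\rho(P)\in[0,1]$ is defined by

$$1-\rho(P)^2=\min_{\alpha_0,\alpha}E[(C-\alpha_0-\alpha\cdot X)^2].$$

Estimation commutes with invertible affine maps of $X$. We may therefore standardize $X$, so that $Z=(1,X)$ has $E[ZZ^T]=I$; then $\rho(P)=|E[CZ]|$. In these coordinates, $\|\theta-\theta'\|$ is the sum of the distances between the four components of θ and θ′. We use Euclidean norms for vectors and operator norms for matrices.

Writing $\bar E=E_Q-E_{P_\lambda}$, we measure the discrepancy of $Q$ at a single parameter θ by

$$\Delta(Q,\theta)=\|\bar E[ZZ^T]\|+\|\bar E[UZZ^T]\|+|\bar E[\tilde CZ]|+|\bar E[U\tanh(t_\theta)Z]|.$$

## 3. Do the Estimates Converge, and Can They Be Found?

Work that builds on Expression (1) has mostly studied the quality of the limit. Yang and Priebe (2011) examine when an incorrect model leads to degradation. Dillon, Balasubramanian and Lebanon (2010) study asymptotic variance under different labeling policies.

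There were early signs that uniqueness cannot be taken for granted. Corduneanu and Jaakkola (2002) follow fixed points of EM as weight moves from labeled to unlabeled data, and detect critical points along the path. Their method finds such points for a given dataset. It gives no condition that excludes them in advance.

A second line of work concerns EM. Xu, Hsu and Maleki (2016) and Daskalakis, Tzamos and Zampetakis (2017) prove global convergence for a correct, balanced mixture of two Gaussians with known covariance. Sula and Zheng (2022) show how labels improve the contraction of population EM, again for correct models with known weights and variances. For incorrect models, Dwivedi et al. (2018) treat particular Gaussian misspecifications, and Ghosh (2026) treats agnostic mixtures from a suitable initialization. Gu and Obuchi (2024) use statistical physics to derive phase diagrams for partially labeled Gaussian data.

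On the computational side, Tosh and Dasgupta (2018) prove that unsupervised maximum likelihood is NP-hard for spherical Gaussian mixtures. The closest technique to ours is that of Davis, Díaz and Wang (2021). They eliminate the mean and covariance from the complete-data likelihood of a symmetric mixture, and obtain a Max-Cut problem involving a projection matrix. We combine that elimination with the variational form of EM (Hathaway, 1986; Neal & Hinton, 1998).

We know of no earlier distribution-free threshold for uniqueness in Expression (1) for this model. The new ingredient is a comparison that bounds both the size and the stability of every solution, in every dimension, by those of a problem in which $X$ takes two values.

## 4. A Threshold for the Asymptotics of Semi-Supervised Learning

Define

$$\phi(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s),\qquad \beta(r)=\frac r{1-r^2}.$$

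Thus $\phi'=\operatorname{artanh}$, and $\phi(s)=s^2/2+s^4/12+\cdots$ has nonnegative coefficients. For $0\le h<1-\nu$, consider

$$f(\sigma)=-\tfrac12\log\left(1-(h+\nu\sigma)^2\right)-\nu\phi(\sigma),\qquad 0\le\sigma\le1 .$$

Let $\sigma_*$ be the largest maximizer of $f$, and put $r_*=r_*(\nu,h)=h+\nu\sigma_*$. The threshold is

$$\rho_c(\lambda)=\inf\{\rho\in[0,1):\ r_*(1-\lambda,\lambda\rho)\ge\sqrt\lambda\}.$$

The set is nonempty, because $f(1)\to\infty$, and hence $r_*\to1$, as $\rho\to1$. We can now state the main result.

**Theorem 1** *Let $0<\lambda<1$ and $0\le\rho<\rho_c(\lambda)$. If $1/3\le\lambda\le7/20$, assume also that $\rho\le\rho_c(\lambda)-0.003$. There are constants $\epsilon_0,K>0$, depending only on λ and ρ, such that the following hold in every dimension, for every $P$ with finite nonsingular covariance and $\rho(P)\le\rho$.*

*(a) Expression (1) has exactly one maximizer $\theta^*_\lambda$ in the whole parameter space.*

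*(b) If $\Delta(Q,\theta^*_\lambda)\le\epsilon_0$, then $L_Q$ has exactly one maximizer $\theta_Q$, and $\|\theta_Q-\theta^*_\lambda\|\le K\Delta(Q,\theta^*_\lambda)$.*

*(c) Almost surely, $\hat\theta_N$ exists and is unique for all large $N$, and $\hat\theta_N\to\theta^*_\lambda$.*

The proof goes through five lemmas. In them, λ always stands for $1-\nu$.

**The scalar problem.** Put $g(r)=r-\nu\tanh\beta(r)$. We have

$$f'(\sigma)=\nu[\beta(h+\nu\sigma)-\operatorname{artanh}\sigma],\qquad f''(\sigma)=\nu\Big[\nu\beta'(h+\nu\sigma)-\frac1{1-\sigma^2}\Big].$$

So $f'(\sigma)$ has the sign of $h-g(h+\nu\sigma)$. Since $f'(0)\ge0$ and $f'(1-)=-\infty$, the derivative vanishes at $\sigma_*$. That is,

$$\sigma_*=\tanh\beta(r_*),\qquad h=g(r_*). \tag{3}$$

By joint continuity of $f$, the function $r_*$ is upper semicontinuous in $(\nu,h)$.

**Lemma 1**

*(i) Let $h=\lambda\rho$. If $\rho<\rho_c(\lambda)$, then $r_*^2<\lambda$. If $\rho>\rho_c(\lambda)$, then $(h+\nu\sigma)^2>\lambda$ at every maximizer σ of $f$.*

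*(ii) If $\lambda\ge7/20$, then (2) holds, and $r_*^2<\lambda$ is equivalent to $h<g(\sqrt\lambda)$. In that case $f'<0$ on $(\sigma_*,1)$.*

*(iii) Let $h>0$. If $r_*^2<1/3$, or if $7/20\le\lambda\le1/2$ and $r_*^2<\lambda$, then $f''<0$ on $[0,\sigma_*]$.*

*(iv) If $1/3\le\lambda\le7/20$ and $h=\lambda\rho$ with $\rho\le\rho_c(\lambda)-0.003$, then $r_*^2<1/3$.*

*Proof.* The derivative $f'$ is strictly increasing in $h$. Hence every maximizer at a larger $h$ is at least as large as every maximizer at a smaller $h$. This gives (i).

For the remaining parts, note that $f''(\sigma)$ has the sign of $-q((h+\nu\sigma)^2)$, where

$$q(x)=\nu\frac{(1-x)^2}{1+x}+(\sqrt x-h)^2-\nu^2,\qquad q''(x)=\frac{8\nu}{(1+x)^3}+\frac h{2x^{3/2}}>0.$$

Write $\zeta=\tanh\beta(\sqrt x)/\sqrt x$ and $z=2/(1+x)$. If $x$ corresponds to a critical point of $f$, then $h=\sqrt x(1-\nu\zeta)$, and so

$$q'(x)=\nu(\zeta+1-z^2). \tag{4}$$

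Differentiating $\coth u=1/u+\sum_{n\ge1}2u/(u^2+\pi^2n^2)$ gives $u^{-2}-\sinh^{-2}u\le1/3$. Equivalently, $\tanh^2u\le u^2/(1+2u^2/3)$, which yields

$$\zeta\le\left((1-x)^2+2x/3\right)^{-1/2}. \tag{5}$$

*The case $r_*^2<1/3$, $h>0$.* At $x=r_*^2$ we have $\zeta\le\sqrt{3/2}<5/4<z^2-1$, so $q'(r_*^2)<0$. If $q(r_*^2)\le0$, then $f''>0$ immediately to the right of $\sigma_*$, which contradicts maximality. Thus $q(r_*^2)>0$, and convexity gives $q>0$ on $(0,r_*^2]$.

For the next two cases put $h_c=g(\sqrt\lambda)$. It lies in $(0,\lambda)$, since $u/(1+u)<\tanh u<u$ for $u>0$. When $h=h_c$, the value $x=\lambda$ corresponds to a critical point of $f$.

*The case $7/20\le\lambda\le1/2$.* Take $h=h_c$ and evaluate ζ and $z$ at $x=\lambda$, so that $z\in[4/3,40/27]$.

We first check that $\zeta\ge1.218$. The derivative of $\beta(r)-\operatorname{artanh}(1.218r)$ has the sign of $(1+x)(1-1.218^2x)-1.218(1-x)^2$, with $x=r^2$. This concave quadratic exceeds 0.08 at both $x=0.35$ and $x=0.5$. At $x=0.35$ we have $\beta(r)>0.910>\operatorname{artanh}(1.218r)$. The claim follows.

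Next, $2\lambda\nu z^3=16\lambda(1-\lambda)/(1+\lambda)^3$ decreases on our interval, so it is at least $32/27$. By (5), $\nu\zeta\le\sqrt{2/3}$. Hence, for $x\le\lambda$,

$$q''(x)\ge\frac{2\lambda\nu z^3+1-\nu\zeta}{2\lambda}\ge\frac2{3\lambda}.$$

Also $q(\lambda)=\nu^2\lambda(\zeta^2-z)$. Using (4) and minimizing the quadratic lower bound, we find for $x\le\lambda$ that

$$q(x)\ge\nu^2\lambda\left[\zeta^2-z-\tfrac34(\zeta+1-z^2)^2\right].$$

The bracket increases with ζ. At $\zeta=1.218$ it is concave in $z$, and it exceeds 0.004 at $z=4/3$ and 0.001 at $z=40/27$. So $q>0$ on $(0,\lambda]$. By (4), $q'(\lambda)>0$, so $q>0$ beyond λ too.

Thus $f''<0$ on $[0,1)$ when $h=h_c$, and also when $h<h_c$, because $f''$ increases with $h$. In particular $r_*=\sqrt\lambda$ at $h=h_c$. This proves (ii) in the present case and completes (iii).

*The case $\lambda\ge1/2$.* With $k=1/(1-r^2)$ we have $\beta^2=k(k-1)$ and $\beta'=k+2\beta^2$. The inequality $k/2<1+\beta^4/3$ is clear for $k<2$, and follows from $\beta^2\ge k$ for $k\ge2$. Therefore $\nu\beta'<1+\beta^2+\beta^4/3\le\cosh^2\beta$. So $g$ is strictly increasing, and (ii) follows.

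*Part (iv).* On $[\sqrt{1/3},\sqrt{0.35}]$, an interval shorter than 0.0143, we have

$$g'=1-\nu\beta'\operatorname{sech}^2\beta\le1-0.65\cdot3\cdot\operatorname{sech}^2(0.911)<0.066 .$$

Suppose $r_*^2\ge1/3$. By (i) and monotonicity, $r_*(\nu,\lambda\rho')$ lies in this interval for all $\rho'\in[\rho,\rho_c)$. Then (3) gives $\rho_c-\rho\le3\cdot0.066\cdot0.0143<0.003$, a contradiction. □

Call $(\nu,h)$ *regular* if $0<h<1-\nu$, $r_*^2<\lambda$, and either $\lambda>7/20$ or $r_*^2<1/3$.

**Eliminating the parameters.** For $b=(m,v)\in\mathbb R\times\mathbb R^d$ with $|b|<1$, define $\theta(b)$ by

$$\eta=\frac{1+m}2,\qquad\mu_\pm=\frac{\pm v}{1\pm m},\qquad\Sigma=I-\frac{vv^T}{1-m^2}.$$

The corresponding distribution $p_b$ has $E[ZZ^T]=I$ and $E[CZ]=b$. Up to a constant, its negative entropy is

$$G(b)=-\tfrac12\log(1-|b|^2)+\psi(m),\qquad\psi(m)=\phi(m)+\tfrac12\log(1-m^2).$$

A direct computation gives $t_{\theta(b)}=w(b)\cdot Z$, where $w=\nabla G$. Since $\log p_b(c,x)$ is $c\,t_{\theta(b)}(x)$ plus a quadratic polynomial in $x$,

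$$D(b',b):=\mathrm{KL}(p_{b'}\|p_b)=G(b')-G(b)-w(b)\cdot(b'-b).$$

Put $r=|b|$, $k=1/(1-r^2)$ and $\tilde m=m/(1-m^2)$. Then $\psi'=-\tau\tilde m$ and $\psi''=-2\tilde m^2$, where $\tau=1-(1-m^2)\operatorname{artanh}(m)/m$ lies in $[0,m^2]$. In particular ψ is concave and nonpositive. With $e_0=(1,0,\dots,0)$,

$$w=kb-\tau\tilde m e_0,\qquad\nabla^2G=kI+2k^2bb^T-2\tilde m^2e_0e_0^T. \tag{6}$$

**Lemma 2** *Let $\omega=1/(1-\tau^2)\le1/(1-r^4)$.*

*(i) $|w|\le\beta(r)$. If $r^2\le1/2$, then $\omega|w|^2\le\beta(r)^2$.*

*(ii) $0\preceq\nabla^2G\preceq\beta'(r)I$ and $\nabla^2G\preceq kI+2\omega ww^T$.*

*(iii) If $|b|,|b'|\le R<1$, then $|b'-b|^2/4\le D(b',b)\le\beta'(R)|b'-b|^2/2$.*

*Proof.* Since $\tilde m^2\le km\tilde m$, we have $|w|^2\le\beta^2-\tau(2-\tau)km\tilde m$. If $r^2\le1/2$, then $\beta^2\le k$. As $\tau\le m\tilde m$, the subtracted term is then at least $\tau^2\beta^2$. This proves (i).

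The function $G$ is convex because $D\ge0$. The upper bounds in (ii) follow from (6) and the inequality $x^2-y^2\le(x-\tau y)^2/(1-\tau^2)$. The upper bound in (iii) follows from (ii). For the lower bound, let $z$ be a unit vector. By Cauchy–Schwarz,

$$z\cdot(b'-b)=\int c\,(z\cdot Z)(p_{b'}-p_b)\le2\|\sqrt{p_{b'}}-\sqrt{p_b}\|_2\le2\sqrt{D(b',b)}.\qquad\square$$

A *problem of type* $(\nu,h)$, where $h+\nu<1$, consists of a vector $a\in\mathbb R^{d+1}$ with $|a|\le h$ and a measure on $\mathbb R^d$. We write $\langle\cdot\rangle$ for integration against this measure, and require $0\prec\langle ZZ^T\rangle\preceq I$. The measure has mass at most one, so Jensen's inequality applies to convex or concave functions that vanish at zero. With $\|s\|^2=\langle s^2\rangle$, we have $|\langle sZ\rangle|\le\|s\|$.

For measurable $s:\mathbb R^d\to[-1,1]$, define

$$b(s)=a+\nu\langle sZ\rangle,\qquad F(s)=G(b(s))-\nu\langle\phi(s)\rangle,\qquad\ell(b)=\max_s\,[F(s)-D(b(s),b)].$$

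Note that $|b(s)|\le h+\nu\|s\|<1$. The last bracket equals $G(b)+w(b)\cdot(a-b)+\nu\langle s\,w(b)\cdot Z-\phi(s)\rangle$, so it is maximized by $s_b=\tanh(w(b)\cdot Z)$. Put $Tb=b(s_b)$. Then

$$\ell(b(s))\ge F(s),\qquad\ell(Tb)\ge F(s_b)=\ell(b)+D(Tb,b). \tag{7}$$

The function ℓ is continuous, and $T$ maps into the closed ball of radius $h+\nu$. By (7), ℓ attains its maximum, each maximizer $b$ is a fixed point of $T$, and $s_b$ maximizes $F$, with $F(s_b)=\ell(b)$.

To connect this with the likelihood, standardize $X$ under $Q$. Suppose $|E_Q[\tilde CZ]|\le h$ and $0\prec E_Q[UZZ^T]\preceq\nu I$. Then $a=E_Q[\tilde CZ]$ and $\langle y\rangle=E_Q[Uy]/\nu$ define a problem of type $(\nu,h)$. The resulting $F$, ℓ and $T$ do not depend on which valid type is used.

Give each unlabeled $x$ a random label with mean $s(x)$. The completed data have the same moments $E[ZZ^T]$ and $E[CZ]$ as $p_{b(s)}$, and the complete-data log-likelihood depends on nothing else. The identity

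$$\log p(x|\theta)=\max_{|s|\le1}\Big[\sum_c\tfrac{1+cs}2\log p(c,x|\theta)+\log2-\phi(s)\Big]$$

therefore gives

$$L_Q(\theta)=c_Q+\max_s\big[F(s)-\mathrm{KL}(p_{b(s)}\|p(\cdot|\theta))\big], \tag{8}$$

where $c_Q=-Q(U=0)\log2-\frac d2\log(2\pi e)$. So the maximizers of $L_Q$ are exactly the points $\theta(b)$ with $b$ maximizing ℓ. Moreover, one step of EM takes any θ to $\theta(b(\tanh t_\theta))$, and takes $\theta(b)$ to $\theta(Tb)$.

**Comparison with the scalar problem.** Let $B_*=\{b:|b|\le r_*(\nu,h)\}$.

**Lemma 3** *In any problem of type $(\nu,h)$, the map $T$ sends $B_*$ into itself, and every maximizer of ℓ lies in $B_*$. If $\lambda\ge7/20$ and $r_*^2<\lambda$, every fixed point of $T$ lies in $B_*$.*

*Proof.* The function $y\mapsto\tanh^2\sqrt y$ is increasing and concave. By Jensen's inequality and Lemma 2,

$$\|s_b\|\le\tanh|w(b)|\le\tanh\beta(|b|). \tag{9}$$

Together with (3), this shows that $TB_*\subseteq B_*$.

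Let $s$ maximize $F$, and suppose that $\sigma=\|s\|>\sigma_*$. For $0\le u\le\sigma$ put $s^u=us/\sigma$. For $u<\sigma$,

$$\frac d{du}F(s^u)=\nu\,w(b(s^u))\cdot\Big\langle\frac s\sigma Z\Big\rangle-\nu\Big\langle\frac s\sigma\operatorname{artanh}\frac{us}\sigma\Big\rangle\le\nu\beta(h+\nu u)-\nu\operatorname{artanh}u=f'(u).$$

Here we used Lemma 2(i) and the convexity of $y\mapsto\sqrt y\operatorname{artanh}(u\sqrt y)$. Integrating, $F(s)-F(s^{\sigma_*})\le f(\sigma)-f(\sigma_*)<0$, a contradiction. Hence $\|s\|\le\sigma_*$ and $b(s)\in B_*$.

Finally, let $b$ be any fixed point and $\sigma=\|s_b\|$. Then $|b|\le h+\nu\sigma$, so (9) gives $f'(\sigma)\ge0$. Under the last hypothesis, Lemma 1(ii) yields $\sigma\le\sigma_*$. □

**Lemma 4** *Let $(\nu,h)$ be regular. There is $\kappa=\kappa(\nu,h)>0$ such that, in every problem of this type, every fixed point $b\in B_*$ satisfies*

$$M^{-1}-\nu\nabla^2G(b)\succeq\kappa I,\qquad\text{where }M=\langle\operatorname{sech}^2(t)ZZ^T\rangle,\quad t=w(b)\cdot Z.$$

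*Proof.* Put $\sigma=\|s_b\|$, $u=\operatorname{artanh}\sigma$ and $\gamma=\nu k$. By (9), $u\le|w|$ and $\sigma\le\sigma_*$. Also $r\le h+\nu\sigma$ and $\gamma\le\gamma_*:=\nu/(1-r_*^2)<1$.

In terms of $y=\tanh^2t$,

$$\frac{t^2}{\cosh^2t-\gamma}=\frac{(1-y)\operatorname{artanh}^2\sqrt y}{y}\cdot\frac y{1-\gamma+\gamma y}.$$

The series $\operatorname{artanh}^2(\sqrt y)/y=\sum_{j\ge0}a_jy^j$ has coefficients $a_j=\frac1{j+1}\sum_{i=0}^j\frac1{2i+1}$, which decrease. So the first factor, which equals $1-\sum_{j\ge1}(a_{j-1}-a_j)y^j$, is positive, decreasing and concave. The second factor is nonnegative, increasing and concave. Their product is therefore concave, and it vanishes at zero. Jensen's inequality gives

$$\Big\langle\frac{t^2}{\cosh^2t-\gamma}\Big\rangle\le\frac{u^2}{\cosh^2u-\gamma}. \tag{10}$$

Given a vector $z$, let $\delta=\operatorname{sech}^2(t)\,Z\cdot M^{-1}z$. Then $\langle\delta Z\rangle=z$, so $\|\delta\|\ge|z|$ and $w\cdot z=\langle\delta t\rangle$. Moreover $z^TM^{-1}z=\langle\delta^2\cosh^2t\rangle$. Put

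$$S=\langle\delta^2(\cosh^2t-\gamma)\rangle\ge(1-\gamma_*)|z|^2.$$

Lemma 2(ii), Cauchy–Schwarz and (10) give

$$z^T(M^{-1}-\nu\nabla^2G)z\ge S-2\nu\omega\langle\delta t\rangle^2\ge\frac{S\,\Gamma}{\cosh^2u-\gamma},\qquad\Gamma=\cosh^2u-\gamma-2\nu\omega u^2 .$$

The denominator is at most $1/(1-\sigma_*^2)$. It remains to bound Γ below by a positive function of $(\nu,h)$.

Suppose $\lambda\le1/2$. Then $r^2<1/2$, so $\omega u^2\le\beta(r)^2$ by Lemma 2(i). Hence

$$\Gamma\ge\frac1{1-\sigma^2}-\nu\beta'(r)\ge-f''(\sigma)/\nu.$$

By Lemma 1(iii), the right side has a positive minimum on $[0,\sigma_*]$.

Suppose $\lambda>1/2$. Then $2\nu\omega\le2\nu/(1-\lambda^2)\le4/3$, so $\Gamma\ge1-\gamma+(u^4-u^2)/3$. If $u\ge1$, this is at least $1-\gamma_*$. If $u<1$, we use $h<g(\sqrt\lambda)$ and $\beta(\sqrt\lambda)\ge\sqrt2$ to get

$$r<\sqrt\lambda-\nu(\tanh\sqrt2-\tanh1)<\sqrt\lambda-\nu/8 .$$

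Then $\lambda-r^2\ge\nu/8$, so $\gamma\le8/9$ and $\Gamma\ge1/9-1/12>0$. □

We now pass from stability of all fixed points to uniqueness, in the spirit of Mäkeläinen, Schmidt and Styan (1981).

**Lemma 5** *Let $(\nu,h)$ be regular. Every problem of this type has exactly one fixed point in $B_*$, and it is the unique maximizer of ℓ. For a fixed measure, this point is a Lipschitz function of $a$ on $\{|a|\le h\}$, with a constant depending only on $(\nu,h)$.*

*Proof.* Existence follows from Lemma 3. For uniqueness, treat $k\in(0,1/\nu)$ as a free variable in the equation

$$b=a+\nu\big\langle Z\tanh\big((kb+\psi'(m)e_0)\cdot Z\big)\big\rangle. \tag{11}$$

Brouwer's theorem gives a solution. Suppose $b,b'$ are two solutions. Let $t,t'$ be the corresponding arguments of tanh, and $s,s'$ its values. Since ψ is concave,

$$|b-b'|^2/\nu\le\nu\|s-s'\|^2\le\nu\langle(s-s')(t-t')\rangle\le k|b-b'|^2 .$$

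So the solution $b_k$ is unique.

Let $M=\langle\operatorname{sech}^2(t)ZZ^T\rangle\preceq I$ at this solution. The matrix $J=M^{-1}-\nu(kI+\psi''e_0e_0^T)$ is positive definite. The right side of (11) is continuously differentiable, by dominated convergence. The implicit function theorem then shows that $b_k$ is continuously differentiable, with derivative $\nu J^{-1}b_k$.

Fixed points of $T$ in $B_*$ correspond to zeros of $\chi(k)=1/k-1+|b_k|^2$ in $[1,1/(1-r_*^2)]$. At such a zero, Lemma 4 and (6) give $J-2\nu k^2bb^T\succ0$. Hence

$$\chi'(k)=-k^{-2}+2\nu\,b^TJ^{-1}b<0.$$

A continuously differentiable function on an interval, with negative derivative at each of its zeros, has at most one zero. This proves uniqueness.

Uniqueness and compactness of $B_*$ make the fixed point continuous in $a$. By the implicit function theorem, its derivative is

$$(I-\nu M\nabla^2G)^{-1}=I+\nu(M^{-1}-\nu\nabla^2G)^{-1}\nabla^2G,$$

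whose norm is at most $1+\beta'(r_*)/\kappa$. Integration along segments finishes the proof. □

*Proof of Theorem 1.* By Lemma 1(i), Lemma 1(iv) and upper semicontinuity, there is a regular pair $(\nu',h')$ with $\nu'>1-\lambda$ and $h'>\lambda\rho$. If $\lambda>7/20$, choose it so that $1-\nu'>7/20$. Put $h_0=(h'-\lambda\rho)/2$. All implied constants below depend only on λ and ρ.

The distribution $P_\lambda$ gives a problem of type $(\nu',h')$. Lemma 5 and (8) prove (a), with $\theta^*_\lambda=\theta(b^*)$ and $b^*\in B_*$.

For (b), write $\Delta=\Delta(Q,\theta_\lambda^*)$ and $w^*=w(b^*)$. Standardize $X$ under $Q$, using the symmetric square root of its covariance. For small Δ, this replaces $Z$ by $\tilde Z=AZ$ with $\|A-I\|=O(\Delta)$. Hence $a_Q=E_Q[\tilde C\tilde Z]$ has norm at most $\lambda\rho+O(\Delta)$, and $E_Q[U\tilde Z\tilde Z^T]=(1-\lambda)I+O(\Delta)$. If $\epsilon_0$ is small, $Q$ gives a problem of type $(\nu',h')$ with $|a_Q|\le h'-h_0$.

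Let $T_Q$ be the map $T$ of this problem. By Cauchy–Schwarz,

$$\big|E_Q[U\tilde Z(\tanh(w^*\cdot\tilde Z)-\tanh(w^*\cdot Z))]\big|\le\big(E_Q[(w^*\cdot(A-I)Z)^2]\big)^{1/2}=O(\Delta).$$

Therefore

$$T_Qb^*=A\,E_Q[(\tilde C+U\tanh(w^*\cdot Z))Z]+O(\Delta)=b^*+O(\Delta).$$

The point $b^*$ is an exact fixed point of the problem for $Q$ once $a_Q$ is replaced by $a_Q+b^*-T_Qb^*$. For small $\epsilon_0$, this vector has norm at most $h'$. By Lemma 5, the unique maximizer $b_Q$ satisfies $|b_Q-b^*|=O(\Delta)$. The map $b\mapsto\theta(b)$ is Lipschitz on $B_*$, uniformly in $d$, and undoing the standardization costs another $O(\Delta)$. This proves (b).

Finally, $\Delta(Q_N,\theta^*_\lambda)\to0$ almost surely by the strong law of large numbers, which gives (c). □

Part (b) has two immediate consequences. First, $\Delta(P_{\lambda'},\theta^*_\lambda)\le3|\lambda'-\lambda|$, so $\|\theta^*_{\lambda'}-\theta^*_\lambda\|\le3K|\lambda'-\lambda|$ for λ′ near λ. Cozman et al. (2003) note that continuity of this path can be proved under additional assumptions; here none are needed.

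Second, we obtain a rate that is uniform in the dimension. Suppose a random vector $V\in\mathbb R^n$ satisfies $\|z\cdot V\|_{\psi_2}\le K_0\|z\cdot V\|_{L^2}$ for all $z$. Then its sample second-moment matrix has expected error $O(K_0^2(\sqrt{n/N}+n/N)\|E[VV^T]\|)$ (Vershynin, 2018, Theorem 4.7.1). If $Z$ satisfies this condition, we can apply the bound to $Z$ and to $UZ$. The two vector terms in Δ each have mean at most $\sqrt{(d+1)/N}$. So, under the hypotheses of Theorem 1, with $K_0$ fixed and $d/N\to0$,

$$\|\hat\theta_N-\theta^*_\lambda\|=O_P(\sqrt{d/N}).$$

**Above the threshold.** We now show that $\rho_c$ cannot be replaced by anything larger.

**Theorem 2** *Let $0<\lambda<1$ and $\rho_c(\lambda)<\rho<1$. There are a distribution $P$ with $\rho(P)\le\rho$, under which $X$ takes six values in $\mathbb R^2$, and numbers $e_1<e_2$, with the following properties. Expression (1) has maximizers with errors $e_1$ and $e_2$. Almost surely, however ties are broken, $e(\hat\theta_N)$ takes each of these values infinitely often, and $\hat\theta_N$ does not converge.*

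*Proof.* We begin with a construction that is used again in Section 5. It has two parts:

- With probability $1-\epsilon$, let $X=(\xi,0)$, where ξ is uniform on $\{\pm1\}$ and $E[C|\xi]=\rho\xi$.
- With probability ε, let $X=(0,V)$, where $V$ is symmetric and finitely supported, with nonsingular covariance. On this part, require $E[C]=0$ and $E[CV]=0$.

Then $\rho(P)=\rho\sqrt{1-\epsilon}$. Put $h=\lambda\rho>0$. Write $E_0,E_1$ for expectations on the two parts, and $\sigma_i^2=E_i[s^2]$.

Let $y=hX_1+\nu s$, and let Π be the projection onto affine functions in $L^2(P)$. Then $b(s)=E[yZ]$, so $|b(s)|=\|\Pi y\|$. Define

$$R^2=(1-\epsilon)(h+\nu\sigma_0)^2+\epsilon\nu^2\sigma_1^2,$$

$$\bar F(\sigma_0,\sigma_1)=-\tfrac12\log(1-R^2)-\nu(1-\epsilon)\phi(\sigma_0)-\nu\epsilon\phi(\sigma_1).$$

We have $R^2-\|\Pi y\|^2=\|y-\Pi y\|^2+2(1-\epsilon)h\nu(\sigma_0-E_0[\xi s])$. Also $\psi\le0$, the function $-\frac12\log(1-x)$ has slope at least $1/2$, and $\phi(\sqrt x)$ has second derivative at least $1/6$. Consequently

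$$\bar F(\sigma_0,\sigma_1)-F(s)\ge\tfrac12\|y-\Pi y\|^2+(1-\epsilon)h\nu(\sigma_0-E_0[\xi s])+\tfrac{\nu\epsilon}{12}\operatorname{Var}_1(s^2). \tag{12}$$

All three terms on the right are nonnegative. As $\epsilon\to0$, $\bar F(\sigma_0,\sigma_1)\to f(\sigma_0)$ uniformly.

Now let $V$ be uniform on $\{\pm1,\pm2\}$, with $E[C|V=\pm1]=\pm1/2$ and $E[C|V=\pm2]=\mp1/4$. Then $E_1[C]=E_1[CV]=0$, while $E_1[C\operatorname{sgn}V]=1/8$.

Take any maximizers θ along a sequence $\epsilon\to0$. Write $t_\theta=t_0+t_1x_1+t_2x_2$ and $s=\tanh t_\theta$. We have $F(s)\ge F(\sigma_*X_1)\to\max f$. By (12), along a subsequence, $s(\pm1,0)\to\pm\sigma$ for some maximizer σ of $f$. The last coordinate of $b(s)$ is at most $\sqrt\epsilon$ in absolute value. So $b(s)\to(0,r_0,0)$ with $r_0=h+\nu\sigma$, and $r_0>\sqrt\lambda$ by Lemma 1(i). Hence

$$t_0\to0,\qquad t_1\to\beta(r_0)>0,\qquad\nu k\to\nu/(1-r_0^2)>1 .$$

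By (6), the second derivative of $F$ at $s$ in the direction $X_2$ is at least $k\nu^2E[X_2^2]-\nu E[X_2^2\cosh^2t_\theta]$. It cannot be positive, so $\cosh^2(|t_0|+2|t_2|)\ge\nu k$. Thus $|t_2|$ stays away from zero.

We can therefore fix ε so small that every maximizer has $t_1>|t_0|$ and $|t_2|>|t_0|$. These inequalities persist on a compact neighborhood $\mathcal N$ of the set of maximizers. On $\mathcal N$,

$$e(\theta)=(1-\epsilon)\frac{1-\rho}2+\epsilon\Big(\frac12-\frac{\operatorname{sgn}t_2}{16}\Big).$$

Let $\bar\theta$ be the image of θ under the reflection $x_2\mapsto-x_2$. By (8), Expression (1) depends on $P$ only through $E[CZ]$ and the distribution of $X$. The reflection preserves both, so $L_{P_\lambda}(\bar\theta)=L_{P_\lambda}(\theta)$. Both signs of $t_2$ thus occur among the maximizers.

It remains to study the estimates. Regard $Q_N$ as a vector of frequencies on 18 cells, all of positive probability. Almost surely, for large $N$, it gives a problem of a fixed type. Its maximizers then exist and lie in a fixed compact set, on which $L_{Q_N}\to L_{P_\lambda}$ uniformly. So they eventually lie in $\mathcal N$.

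Let $H$ be the signed measure with mass $+1$ at $(\tilde C,X)=(1,(0,1))$ and mass $-1$ at $(-1,(0,1))$. The difference $L_Q(\theta)-L_Q(\bar\theta)$ is linear in $Q$, with coefficients bounded on $\mathcal N$. It vanishes at $P_\lambda$ and equals $4t_2$ at $H$. Hence, for a small fixed $\delta>0$, on the event

$$\mathcal E_N^\pm=\{|\sqrt N(Q_N-P_\lambda)\mp H|<\delta\}$$

this difference at $Q_N$ has the sign of $\pm t_2$ throughout $\mathcal N$. On that event, any maximizer in $\mathcal N$ has $\pm t_2>0$.

By the central limit theorem, each of $\mathcal E_N^+$ and $\mathcal E_N^-$ has positive limiting probability. So each occurs infinitely often with positive probability. By the Hewitt–Savage zero–one law, that probability is one. □

**A summary.** Consider the class of all distributions with $\rho(P)\le\rho$. 1) If ρ is below $\rho_c(\lambda)$, with the stated margin when $\lambda\in[1/3,7/20]$, the estimates converge for every member of the class. 2) If ρ is above $\rho_c(\lambda)$, they fail to converge for some member. 3) The boundary is thus determined exactly for λ outside $[1/3,7/20]$, and to within 0.003 inside it.

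**An example: Gaussian data with unequal covariances.** Let η be the true probability of the positive class, and $d_M$ the Mahalanobis distance between the class means under the pooled covariance. Then

$$1-\rho(P)^2=\frac{4\eta(1-\eta)}{1+\eta(1-\eta)d_M^2}.$$

The example of Cozman et al. (2003) has $\eta=3/5$, means $(0,3/2)$ and $(3/2,0)$, unit variances, and correlations 0 and $4/5$. Our model is incorrect for these data. We find $d_M^2=4.5/0.68$ and $\rho(P)\approx0.793$. From (2):

| λ | 0.35 | 0.50 | 0.70 | 0.73 | 0.90 |
|---|---|---|---|---|---|
| $\rho_c(\lambda)$ | 0.351 | 0.526 | 0.770 | 0.802 | 0.943 |

Labeling 73% of the samples therefore guarantees a unique limit, both for these data and for all data with the same first and second moments of $(C,X)$.

**Discussion.** Theorem 2 does not contradict the theorem of Cozman et al. It shows that the uniqueness assumption behind that theorem can fail for a standard model and bounded data, at any labeling probability below one.

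With few labels, no bound on ρ suffices, because $\rho_c(\lambda)=0$ for $\lambda\le1/6$. Indeed, in this range $f(1)>0$ at $h=0$. If $\rho_c(\lambda)$ were positive, Lemma 1(iii) would give $\max f\le f(0)+f'(0)\to0$ as $h\to0$, a contradiction. On the other hand, $\rho_c(\lambda)>0$ for $\lambda>1-\sqrt5/3\approx0.255$. There (5) gives $\nu\zeta<1$, so $r_*=0$ at $h=0$, and upper semicontinuity applies.

The full common covariance is essential. Take bounded, standardized $X$ and independent fair labels, so that $\rho(P)=0$. Exchanging the classes preserves (1). A unique maximizer would thus have $\eta=1/2$ and both class densities equal to the best single fit $p_\alpha$. Splitting a scalar parameter into $\alpha\pm z$ changes (1) by

$$\tfrac12z^2\,E[\partial_\alpha^2\log p_\alpha+\nu(\partial_\alpha\log p_\alpha)^2]+o(z^2).$$

For Gaussian Naive Bayes, splitting the means gives an increase when the correlation matrix has an eigenvalue above $1/\nu$. For one observable with class-specific variances, splitting the log-variance gives an increase when $E[X^4]>1+2/\nu$. So neither of these models has a dimension-free guarantee in terms of ρ alone, for any $\lambda<1$.

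## 5. Computing the Estimates in Practice

Theorem 1 concerns exact global maximizers, whereas classifiers are usually fitted by EM. Under the same hypotheses, the two agree.

**Theorem 3** *Assume the hypotheses of Theorem 1, and let $\Delta(Q,\theta^*_\lambda)\le\epsilon_0$. Start EM for $L_Q$ by giving each unlabeled sample probability $1/2$ for each class. Its iterates satisfy $\|\theta^{(j)}-\theta_Q\|\le K'\alpha^j$ for $j\ge1$, where $K'$ and $\alpha<1$ depend only on λ and ρ. If $\lambda>7/20$, the same holds from every starting parameter.*

*Proof.* We combine an error bound with sufficient ascent, a strategy due to Luo and Tseng (1993). Keep $\nu'$, $h'$ and $h_0$ from the proof of Theorem 1, and write $T=T_Q$.

After the first step, each iterate is $\theta(b)$ for some $b$ with $|b|\le R:=h'+\nu'$. The stated start gives $b=T0$, so in that case all iterates lie in $B_*$ by Lemma 3.

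Suppose an iterate has $|Tb-b|\le h_0$. Then $b$ is a fixed point of the problem with vector $a_Q+b-Tb$, which has type $(\nu',h')$. If $\lambda>7/20$, Lemma 3 puts $b$ in $B_*$ whatever the start. So Lemma 5 gives

$$|b-b_Q|\le K_1|Tb-b|.$$

Taking $K_1\ge2/h_0$ makes this true also when $|Tb-b|>h_0$.

Choosing $s=s_{b_Q}$ in the definition of $\ell(b)$ gives $\ell(b_Q)-\ell(b)\le D(b_Q,b)$. By Lemma 2(iii) and (7),

$$\ell(b_Q)-\ell(b)\le\tfrac12\beta'(R)|b-b_Q|^2\le2\beta'(R)K_1^2\,[\ell(Tb)-\ell(b)].$$

The gap $\ell(b_Q)-\ell(b)$ is initially at most $2\beta'(R)$, and it shrinks by a fixed factor at each step. The second inequality bounds $|b-b_Q|^2$ by $4K_1^2$ times the gap. We return to θ as in the proof of Theorem 1. □

Uniqueness can also be certified from a dataset, with no sampling assumption. Standardize the pooled observables, and compute $h=|E_{Q_N}[\tilde CZ]|$ and $\nu=\|E_{Q_N}[UZZ^T]\|$. If this matrix is nonsingular and $(\nu,h)$ is regular, Lemma 5 applies.

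Above the threshold, the difficulty is not peculiar to EM. The next result needs no margin.

**Theorem 4** *Fix a rational $\lambda\in(0,1)$ and $\rho\in[0,1)$. The input is a finitely supported $P$, in any dimension, with rational atoms and probabilities, nonsingular covariance, and $\rho(P)\le\rho$.*

*(a) If $\rho<\rho_c(\lambda)$, the maximum of Expression (1) can be computed to within δ in time polynomial in the input size and $1/\delta$.*

*(b) If $\rho>\rho_c(\lambda)$, there is a constant $\delta>0$ for which computing it to within δ is NP-hard.*

*Proof.* By (8), the maximum differs from $\max F$ by $c_{P_\lambda}-\frac12\log\det\operatorname{Cov}(X)$, which is efficiently computable. So we may work with $\max F$.

(a) Define

$$F_k(s)=\tfrac12(\log k+1-k)+\tfrac k2|b(s)|^2+\psi(m(s))-\nu\langle\phi(s)\rangle,$$

where $m(s)$ is the first coordinate of $b(s)$. Then $F_k\le F$, with equality when $k=1/(1-|b(s)|^2)$. By Lemmas 1(i) and 3,

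$$\max F=\max_{1\le k\le1/\nu}\ \max_sF_k(s).$$

For these $k$, the function $F_k$ is concave in $s$, because $\nu k\le1\le\phi''$ and ψ is concave. Also $|\partial F_k/\partial k|\le1/2$. It therefore suffices to maximize $O(1/\delta)$ bounded, explicit concave functions over a cube, each to within $\delta/2$. The ellipsoid method does this in polynomial time.

(b) We use the following result of Spielman and Zhang (2022, Lemma 3.2), which builds on Guruswami (2004). An instance is a list of four-element subsets of $\{1,\dots,n\}$, with each element in at most three subsets. There is $\gamma_0>0$ for which it is NP-hard to distinguish two cases:

- Some $\chi\in\{\pm1\}^n$ sums to zero on every subset.
- Every $\chi\in\{\pm1\}^n$ has a nonzero sum on at least a fraction $\gamma_0$ of the subsets.

Discard unused elements, so that there are at least $n/4$ subsets. Let $W$ be the kernel of the incidence matrix, whose squared norm is at most $4\cdot3=12$. In the first case $W$ contains a sign vector. In the second, each nonzero sum has square at least 4, so every sign vector satisfies

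$$\operatorname{dist}(\chi,W)^2\ge\gamma_0n/12. \tag{13}$$

We may assume $W\ne\{0\}$ and, after decreasing it slightly, that ρ is rational. Let $V_1,\dots,V_n$ be the rows of a rational matrix whose columns form a basis of $W$. Use the construction in the proof of Theorem 2 with $V=\pm V_i$, where the index and the sign are uniform.

For small ε, every maximizer of $\bar F$ has $\sigma_0$ close to a maximizer of $f$, and so has $R^2>\lambda$. Such a point cannot have $\sigma_1=0$, since there the first derivative in $\sigma_1$ vanishes and the second is $\epsilon\nu(\nu/(1-R^2)-1)>0$. Fix such a rational ε, and put $F^*=\max\bar F$. By compactness, $\sigma_1$ is bounded away from zero wherever $\bar F$ is sufficiently close to $F^*$. None of these choices depends on the instance.

In the first case, write $\chi_i=\alpha\cdot V_i$. Take $s(x_1,v)=\sigma_0x_1+\sigma_1\alpha\cdot v$, with $(\sigma_0,\sigma_1)$ maximizing $\bar F$. Then $F(s)=F^*$, so $\max F=F^*$ by (12).

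Conversely, suppose $F(s)\ge F^*-3\delta$ for a small δ. By (12), the quantities $\|y-\Pi y\|^2$, $\sigma_0-E_0[\xi s]$ and $\operatorname{Var}_1(s^2)$ are all $O(\delta)$. So is

$$(E_0s)^2=\sigma_0^2-(E_0[\xi s])^2.$$

Averaging $y-\Pi y$ over the points $(\pm1,0)$ shows that the constant term of $\Pi y$ is $O(\sqrt\delta)$. At the points $(0,V_i)$ we have $y=\nu s$. Hence the vector $(s(0,V_i))_i$ is at squared distance $O(\delta n)$ from $W$.

Since $\big||s|-\sigma_1\big|\le|s^2-\sigma_1^2|/\sigma_1$, the same vector is at squared distance $O(\delta n)$ from $\sigma_1\chi$ for some sign vector χ. Thus $\operatorname{dist}(\chi,W)^2=O(\delta n)$. For a small enough constant δ, this is incompatible with (13).

So $\max F<F^*-3\delta$ in the second case, and an approximation to within δ distinguishes the two cases. □

## 6. Conclusion

For two-class linear discriminant analysis, we have replaced the assumption that semi-supervised estimates have a well-defined limit by a condition on first and second moments. Below the threshold $\rho_c(\lambda)$, with a margin of 0.003 for $\lambda\in[1/3,7/20]$, the limit is unique, stable under sampling, and reached by EM. Above it, there are distributions with no limiting classification error, and the likelihood is NP-hard to maximize even approximately.

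Some cases remain open. We make no claim at $\rho=\rho_c(\lambda)$, and we have not settled uniqueness inside the 0.003 margin. The negative results are worst-case statements, so a particular distribution may need far fewer labels. It would be useful to find the corresponding threshold for more than two classes, and the additional moment conditions under which Naive Bayes has one.
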